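# Memoryless Interaction between Transition-Independent Agents: Nested Synchronization, Bell Locality and Polynomial Encodability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shen, Becker and Lesser proposed that multi-agent planning is in NP exactly when the interaction history has a polynomial encoding. They exhibited two protocols with this property and asked for others. We find all of them among memoryless protocols, for exact finite-horizon planning by any fixed number of agents with independent, locally observed dynamics. In our model a protocol takes a finite input from each agent, delivers the current states of some agents to others, and adds arbitrary finite signals. Rewards may depend on the inputs.

Such a protocol is polynomially encodable if and only if it synchronizes nested groups according to a product rule and its signals are local in the sense of Bell. This condition is decidable, and it puts planning in NP. Every other protocol requires memory exponential in the horizon and makes planning PSPACE-hard. Asymmetric synchronization of two agents is PSPACE-complete. A protocol that delivers no states and cannot carry any message is NEXP-complete as soon as it violates a Bell inequality.

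**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Complexity, Interaction, DEC-MDP, Bell locality

## 1. INTRODUCTION

The designer of a multi-agent system often chooses how the agents will interact before knowing what tasks they will face. The choice has a large computational effect. Decentralized MDPs (DEC-MDPs) are NEXP-complete in general [4]. Agents with independent dynamics pose only an NP-complete problem if they never communicate, or if every communication reveals the global state to all of them [3, 7].

Shen, Becker and Lesser [17] traced both tractable cases to one property: each agent can summarize its history by one of polynomially many values. They called such interactions *polynomially encodable* and proposed this property as the boundary of NP. Two issues remained. First, they had no test for the property, and they closed by asking for further protocols on either side of the line. Second, their argument that all other problems lie outside NP treats a certificate as a policy, which it need not be.

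This paper resolves both issues for memoryless protocols between a fixed number of transition-independent agents, the second up to the question of whether NP equals PSPACE. The class includes synchronization, one-way reports, meetings of subgroups, lossy links, noisy channels and shared random devices. The inputs to the protocol count as actions and can be rewarded. We prove the following for exact finite-horizon planning.

- If a protocol is a *nested synchronization with local signals*, then it is polynomially encodable and planning is in NP (Theorem 2).
- Every other protocol needs exponentially large encodings, and planning is PSPACE-hard (Theorem 3).
- Asymmetric synchronization of two agents is PSPACE-complete (Theorem 4). Hence, for our protocols, the boundary proposed in [17] is correct if and only if NP ≠ PSPACE.
- If a protocol delivers no states and cannot carry messages, then planning is in NP when it is Bell-local and NEXP-complete otherwise (Theorem 5).

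The last result shows that complexity is not governed by how much the agents can tell one another. A shared random source is harmless. Measurements on entangled qubits transmit nothing either, yet they can restore the full difficulty of DEC-MDPs.

The closest earlier complexity results concern individual models. Goldman and Zilberstein [7] analyze several forms of independence and communication. Allen and Zilberstein [1] show that small relaxations of independence bring back NEXP-hardness. Work on quantum teams [2, 6] shows that nonlocal correlations can raise the optimal value. Our concern is their effect on memory and complexity.

Several of our tools have precedents. Passing to a core and testing reported outputs follow ideas from the classification of secure two-party computations [10, 13]. The $2\times2$ pattern in Section 5.2 also comes from that literature [9, 13]. Sharpening a correlation by repetition and rejection is advantage distillation [14]. The hidden clause in our PSPACE reduction is due to Papadimitriou and Tsitsiklis [16], and the PSPACE upper bound uses the common-information method [12, 15].

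Section 2 defines two models and reduces one to the other. Section 3 proves the classification. Section 4 applies it to synchronizing protocols, and Section 5 determines the exact complexity of two harder kinds. Section 6 concludes.

## 2. FORMAL MODELS

The agents form a set $N=\{1,\dots,n\}$ with $n\ge2$. A set used as a subscript denotes a tuple, as in $x_B=(x_i)_{i\in B}$. We omit the subscript $N$.

**Definition 1.** *A **protocol** consists of finite input sets $X_i$, finite signal sets $Y_i$ and a rational stochastic kernel $W(y\mid x)$. Each signal $y_i$ carries a **label** $(D,x_D)$, where $i\in D\subseteq N$ and $x_D\in X_D$. If $W(y\mid x)>0$, all labels in $y$ agree with $x$. We write $D(y_i)$ for the set in the label, and say that $i$ **sees** its members.*

The label says whose states are delivered to $i$, and what inputs those agents chose. Different signals may have the same label.

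**Definition 2.** *An **instance** specifies a horizon $T$ in unary, finite local state sets $S_i$, independent initial distributions, finite action sets $A_i$, local transitions $P_i^t(s_i'\mid s_i,x_i,a_i)$ and team rewards $r_t(s,x,a)$. All numbers are rational and given in tables. Step $t$ proceeds as follows.*

1. *Agent $i$ observes $s_i$ and chooses an input $x_i$.*
2. *A tuple $y$ is drawn afresh from $W(\cdot\mid x)$. Agent $i$ observes $y_i$ and $s_{D(y_i)}$.*
3. *Agent $i$ chooses $a_i$. The reward is paid, and the local states move independently.*

*A policy bases each choice on the agent's own history. $\mathrm{PLAN}(W)$ asks whether some joint policy has expected total reward at least a given threshold.*

The protocol, and hence $n$, is fixed. The state sets are part of the instance, so the amount of data delivered is not bounded by the protocol. Communication costs are included in $r_t$. Guessing and evaluating a policy shows that $\mathrm{PLAN}(W)$ is in NEXP.

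Policies are deterministic. A shared random seed cannot increase the optimal value, because a seeded policy earns an average of deterministic values. If a seeded policy is optimal, then it remains optimal when the seed is fixed at any value of positive probability.

**Definition 3.** *An **encoding** for agent $i$ is a finite set $E_i$ with an initial element and, for each step, two maps*
$$(e,s_i)\mapsto x_i,\qquad (e,y_i,s_{D(y_i)})\mapsto(a_i,e').$$
*A protocol is **polynomially encodable** if every instance has an optimal joint policy implemented by encodings whose sizes are bounded by a fixed polynomial in the instance size.*

We require the summary to be updated step by step. Some such requirement must be added to the definition in [17], since otherwise a history could be summarized by the action chosen after it.

### 2.1 The Core of a Protocol

Neither rewards nor transitions can read the signals. They affect the outcome only if the agents choose to use them. We first isolate the part of a protocol that rewards can make the agents reveal.

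The *law* of $W$ is the distribution $\mu$ of $y$ under uniform inputs. It determines $W$, since $y$ determines $x$. A *rewriting* is a tuple $\varphi$ of label-preserving maps $\varphi_i:Y_i\to Y_i$. Let $K(\mu)$ be the convex hull of the images $\varphi\mu$. This polytope contains $\mu$ and is mapped into itself by every rewriting.

**Lemma 1.** *There is an image $\nu=\varphi\mu$ such that $\mu\in K(\nu)$ and $\nu$ is a vertex of $K(\nu)$.*

**Proof.** Write $\mu=\sum_k p_k\nu_k$, where $p_k>0$ and each $\nu_k=\varphi^k\mu$ is a vertex of $K(\mu)$. For every $j$,
$$\nu_j=\varphi^j\mu=\sum_k p_k\,\varphi^j\nu_k .$$
All the points $\varphi^j\nu_k$ lie in $K(\mu)$. Since $\nu_j$ is a vertex, $\varphi^j\nu_1=\nu_j$. Therefore $\mu\in K(\nu_1)$ and $K(\nu_1)=K(\mu)$. Take $\nu=\nu_1$. □

Fix such a $\nu$. We call the protocol $V$ with law $\nu$ the *core* of $W$. The agents can simulate $V$ from $W$ by a rewriting. They can simulate $W$ from $V$ by a rewriting drawn at each step from a shared seed. So the two protocols have the same distribution of labels and the same optimal values. By fixing the seed, they also admit optimal encodings of the same sizes.

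When working with $V$ we delete signals of probability zero, which leaves $\nu$ a vertex. Two facts follow.

- There is a rational vector $c$, indexed by $Y$, with $c\cdot\nu=0$ and with $c\cdot\varphi\nu<0$ whenever $\varphi\nu\ne\nu$.
- If $\varphi\nu=\nu$, then each $\varphi_i$ is onto, and hence a permutation.

### 2.2 Monitored Instances

**Definition 4.** *A **monitored instance** has no choice of inputs. At each step $y$ is drawn afresh from $\nu$. Agent $i$ observes $y_i$ and $s_{D(y_i)}$ and chooses $a_i$. Its local transition may depend on all three. Rewards $R_t(s)$ depend only on the joint state. Encodings omit the first map of Definition 3.*

**Theorem 1.** *From a monitored instance $J$ one can compute in polynomial time an instance $I$ over $W$ and a number $\kappa$ with $\mathrm{val}(I)=\kappa+\mathrm{val}(J)$. The horizon is unchanged, and the local state sets grow by a constant factor. Optimal encodings for $I$ yield optimal encodings for $J$ of the same sizes.*

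**Proof.** We may work over $V$. The local state in $I$ is $(s_i,u_i,b_i)$, where $u_i\in X_i$ and $b_i\in\{0,1\}$ are drawn uniformly and independently at every step. An action consists of $a_i$ and a report. The report names a signal $\hat y_i$ and gives values of $(s_j,b_j)$ for each $j\in D(\hat y_i)$. The component $s_i$ moves as in $J$, using the reported data.

Each step has four scores:

1. A score of $-1$ for each $i$ with $x_i\ne u_i$.
2. For each $i$ and $j\in D(\hat y_i)$, a score of $+1$ if $i$ reports $s_j$, $b_j$ and $x_j$ correctly, and $-3$ otherwise. The reported input is read from the label.
3. The score $c(\hat y)$.
4. The score $R_t(s)$.

One can compute an integer $Q$ of polynomial length such that, under every policy, each expected total is a multiple of $1/Q$ and has absolute value at most $Q$. Weight the scores by $M^3,M^2,M,1$, where $M=8Q^2$. An optimal policy then maximizes the four totals lexicographically.

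The first total is maximal exactly when $x=u$ almost surely. In that case $y$ has law $\nu$ at every step, and the bit $b_j$ is uniform given the view of any agent that does not see $j$. Listing an unseen agent therefore scores at most $-1$ in expectation. So the second total is maximal exactly when all labels and delivered data are reported correctly.

Now condition on all earlier steps and on the current $s$ and $b$. The tuple $y$ still has law $\nu$, and $\hat y=\varphi(y)$ for some rewriting $\varphi$. The third score has conditional mean $c\cdot\varphi\nu\le0$. Its total is maximal exactly when $\varphi\nu=\nu$ in every such situation of positive probability.

Truthful reporting attains all three maxima. Their weighted sum is
$$\kappa=M^2\,T\;\mathbb E_\nu\sum_i|D(y_i)|.$$
Any policy for $J$ can be run with truthful reports, so $\mathrm{val}(I)\ge\kappa+\mathrm{val}(J)$.

Conversely, take an optimal policy for $I$ and treat the sequence of all bits $b$ as a shared seed. Given the past, the reports have law $\nu$. Each $\varphi_i$ permutes the signals of each label. Given the label and the delivered states, agent $i$ can compute this permutation from its own history, or from its encoding.

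In $J$, let the agent invert the permutation on the signal it receives, and then act and update its memory as in $I$. Signals, states and actions in $J$ then have the same joint law as reports, states and actions in $I$. Hence the fourth total is at most $\mathrm{val}(J)$, and equality holds. Fixing the seed gives an optimal policy for $J$ with encodings of the same sizes. □

## 3. POLYNOMIALLY ENCODABLE PROTOCOLS

A family of sets is *laminar* if any two members are disjoint or one contains the other.

**Definition 5.** *A protocol is a **nested synchronization** if there are a laminar family $\mathcal L$ of nonempty subsets of $N$ and functions $q_B:X_B\to[0,\infty)$, for $B\in\mathcal L$, with two properties.*

- *Seeing is always an equivalence relation, and its classes, called **blocks**, belong to $\mathcal L$.*
- *On input $x$, each partition $\mathcal P$ of $N$ into members of $\mathcal L$ occurs with probability $\prod_{B\in\mathcal P}q_B(x_B)$.*

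Distributions of this product form are known in statistics as product partition models [8].

**Definition 6.** *A protocol has **local signals** if it can be generated by drawing the labels $\ell_i$ from their distribution given $x$, drawing an independent seed $\lambda$ from a fixed distribution, and setting $y_i=\psi_i(\lambda,\ell_i)$ for fixed maps $\psi_i$.*

When no states are delivered, a label is just the agent's own input. Definition 6 is then Bell locality, which is equivalent to satisfying all Bell inequalities [5].

### 3.1 Sufficiency

**Theorem 2.** *If $W$ is a nested synchronization with local signals, then every instance has optimal encodings with*
$$|E_i|\le(1+T\,|S|\,|X|)^{n-1},$$
*and $\mathrm{PLAN}(W)$ is in NP.*

**Proof.** The signals can be simulated from the labels with a shared seed, so we may assume that agents receive only labels. Add $N$ and all singletons to $\mathcal L$, giving new members weight zero.

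The *record* of agent $i$ has one entry for each nonsingleton $B\in\mathcal L$ that contains $i$. Entries start blank. When $B$ is a block at step $t$, its entry becomes $(t,s_B,x_B)$, and the entries of its proper subsets are erased. There are at most $n-1$ entries, so the number of records satisfies the stated bound. A *record policy* uses only the time, the record, and the agent's current state and input.

To prove that record policies suffice, we generalize the problem. For $C\in\mathcal L$, a *$C$-problem* involves only the agents of $C$, starting at some step from independent states. At each step, every partition $\mathcal P$ of $C$ into members of $\mathcal L$ has weight $\prod_{B\in\mathcal P}q_B(x_B)$. These weights need not sum to one. The weight of a partial run is the product of its partition weights and its initial and transition probabilities.

A $C$-problem has arbitrary rewards $\rho_t(s,x)$, paid before the exchange, and $r_t(s,x,a)$, paid after it. The value of a policy is the sum of all payments, each multiplied by the weight of the run up to that payment. The original instance is an $N$-problem with $\rho=0$.

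We show by induction on $|C|$ that every $C$-problem has an optimal record policy, with entries only for subsets of $C$. For a singleton this is ordinary dynamic programming, which remains valid with nonnegative weights.

Otherwise, let $C_1,\dots,C_k$ be the maximal proper subsets of $C$ in $\mathcal L$. They partition $C$. Fix the rewards and use downward induction on the starting step, for all initial distributions at once.

Let $U_t(s,x)$ be the maximum over $a$ of $r_t(s,x,a)$ plus the optimal value of the $C$-problem that starts at step $t+1$ from the distributions $P_i^t(\cdot\mid s_i,x_i,a_i)$. For each $(t,s,x)$, choose a maximizing action and an optimal record policy for the continuation.

Consider a run in which $C$ first becomes a block at step $t$, with data $(s,x)$. Once this run is fixed, the agents' later behavior is a policy for such a continuation problem. So the continuation is worth at most $U_t(s,x)$. Every member of $C$ knows that $C$ is a block and knows $(t,s,x)$. The chosen continuations therefore attain this bound on all such runs simultaneously.

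Before that moment, a partition of $C$ is just a choice of partition for each $C_j$. Thus the weights of runs factor over the $C_j$. Let $p_j^t$ be the total weight with which $C_j$ reaches given states and inputs before exchange $t$. Let $\bar p_j^t$ be the corresponding weight after that exchange, with the actions included. Both depend only on the policy of $C_j$. The objective is
$$\sum_{t,s,x}\Big[\rho_t(s,x)+q_C(x)U_t(s,x)\Big]\prod_j p_j^t(s_{C_j},x_{C_j})
\;+\sum_{t,s,x,a}r_t(s,x,a)\prod_j\bar p_j^t(s_{C_j},x_{C_j},a_{C_j}).$$

If the policies of all groups except $C_j$ are fixed, this is the objective of a $C_j$-problem. Start from an optimum and replace the groups' policies by optimal record policies, one group at a time. The value never decreases. Combining these policies with the chosen continuations gives a record policy, because the entry for $C$ identifies the continuation in force. This completes the induction.

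For membership in NP, guess the encodings and evaluate them by forward recursion on $S\times\prod_iE_i$. This set has polynomial size because $n$ is fixed. □

### 3.2 Two Obstructions

We next show that failure of the condition always takes one of two forms.

Let $\sigma$ be a nonnegative measure on $Y$, and let $h\ne g$ be agents. Given rational weights $w_i:Y_i\to[0,1]$ for the other agents, the *pair matrix* of $\sigma$ is
$$M_{ab}=\sum_{y:\,y_h=a,\;y_g=b}\sigma(y)\prod_{i\ne h,g}w_i(y_i).$$
A measure *splits across* $B$ if it is the product of a measure on the coordinates in $B$ and a measure on the remaining coordinates.

**Lemma 2.** *Suppose that for all $h\in B$ and $g\notin B$, every pair matrix of $\sigma$ with positive weights has rank at most one. Then $\sigma$ splits across $B$.*

**Proof.** Assume $\sigma\ne0$. By scaling and continuity, the hypothesis holds for all positive real weights. Put
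$$Z(w)=\sum_y\sigma(y)\prod_{i\in N}w_i(y_i).$$
With the other weights fixed, $Z$ is a function of $w_h$ times a function of $w_g$. Hence all mixed derivatives of $\log Z$ between $w_B$ and $w_{N\setminus B}$ vanish on the positive orthant. It follows that
$$Z(w)\,Z(\mathbf 1)=Z(w_B,\mathbf 1)\,Z(\mathbf 1,w_{N\setminus B}).$$
Comparing coefficients of these polynomials proves the claim. □

Let $F_B$ be the event that no member of $B$ sees an agent outside $B$.

**Lemma 3.** *If $W$ is not a nested synchronization with local signals, then its core has at least one of the following obstructions.*

**(A)** *There are agents $h,g,k$ and tuples $y',y''$ in the support of $\nu$ such that $h$ sees $k$ in $y'$, $g$ sees $k$ in $y''$, and $g$ sees $h$ in neither. We allow $k=g$ and $y'=y''$.*

**(B)** *Seeing is symmetric on the support of $\nu$, and for some $B$ the restriction of $\nu$ to $F_B$ does not split across $B$.*

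**Proof.** Suppose neither obstruction occurs. Taking $k=g$ and $y'=y''$ in (A) shows that seeing is symmetric. Taking $y'=y''$ with arbitrary $k$ then shows that it is transitive.

Suppose a block $B'$ of $y'$ and a block $B''$ of $y''$ intersect, and neither contains the other. Any $k\in B'\cap B''$, $h\in B'\setminus B''$ and $g\in B''\setminus B'$ would give (A). So the blocks, together with $N$ and the singletons, form a laminar family $\mathcal L$.

For $C\in\mathcal L$, call a nonzero measure $\sigma$ on $Y_C$ *good* if:

- on its support, $C$ is partitioned into blocks from $\mathcal L$, and the members of each block have the same label;
- for every $B\subseteq C$, its restriction to $F_B$ splits across $B$.

The measure $\nu$ is good. We claim that every good measure has the form
$$\sigma=\sum_{\mathcal P}\ \bigotimes_{B\in\mathcal P}f_B. \tag{1}$$
Here $\mathcal P$ ranges over partitions of $C$ into members of $\mathcal L$. Each $f_B$ is a nonnegative measure supported on tuples with a common label of the form $(B,x_B)$.

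For a singleton, take $f_C=\sigma$. Otherwise let $f_C$ be the part of $\sigma$ on which $C$ is a block, and put $\sigma'=\sigma-f_C$. If $\sigma'=0$, set the other $f_B$ to zero.

If $\sigma'\ne0$, let $C_1,\dots,C_k$ be the maximal proper subsets of $C$ in $\mathcal L$. For every $j$, the measure $\sigma'$ is the restriction of $\sigma$ to $F_{C_j}$. It therefore splits across every $C_j$, which gives $\sigma'=\bigotimes_j\sigma_j$. For nonempty $B\subseteq C_j$ we have
$$\sigma|_{F_B}=\sigma_j|_{F_B}\otimes\bigotimes_{l\ne j}\sigma_l .$$
Summing out the other groups shows that $\sigma_j|_{F_B}$ splits across $B$. So each $\sigma_j$ is good. Applying induction and expanding the product proves (1).

Apply (1) to $\nu$. Define $q_B(x_B)$ to be $|X_B|$ times the mass that $f_B$ gives to the label $(B,x_B)$. On input $x$, the partition $\mathcal P$ then has probability $\prod_{B\in\mathcal P}q_B(x_B)$.

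Given the labels, the tuples $y_B$ of different blocks are independent, and the law of each depends only on $(B,x_B)$. A seed containing one independent sample for each possible $(B,x_B)$ generates them locally. Thus $V$ is a nested synchronization with local signals. So is $W$, which arises from $V$ by a shared random rewriting. □

### 3.3 Necessity

Either obstruction lets two agents accumulate a common random history while one of them keeps a secret from the other.

A *routine* for agents $h,g$ is a fixed sequence of steps in a monitored instance. Each local state has a survival flag and a workspace of constant size. The workspaces are initialized independently at the start. Updates use only the agent's signal, the workspaces it sees and private randomness. At the last step, $h$ and $g$ know output bits $\alpha$ and $\beta$, respectively. We require that all agents survive with some probability $p>0$, and that $g$ never sees $h$ when they do.

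**Lemma 4.** *If (A) or (B) holds, there are agents $h,g$ with the following property. For every $\varepsilon\in(0,1/2)$ there is a routine of length $O(\log(1/\varepsilon))$ such that, given that all agents survive, $\alpha$ is uniform and $\Pr(\alpha\ne\beta)\le\varepsilon$.*

**Proof.** Under (A), use two steps and place a uniform bit in the workspace of $k$. Agent $i$ survives exactly when it receives $y_i'$ and then $y_i''$. Agent $h$ copies the bit in the first step, and $g$ copies it in the second. On survival, $\alpha=\beta$.

Under (B), Lemma 2 gives $h\in B$, $g\notin B$ and a pair matrix $M$ of $\nu|_{F_B}$ with rank at least two. Name two of its rows $0,1$ and two of its columns $0,1$ so that $M_{00}M_{11}>M_{01}M_{10}$. Use $2l$ steps with these rules.

- A member of $B$ dies if it sees outside $B$.
- Subject to that rule, each $i\ne h,g$ survives a step with probability $w_i(y_i)$.
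- Each of $h,g$ dies unless its signals are $0101\cdots$ or $1010\cdots$. It outputs the first symbol.

On survival $F_B$ holds at every step, so by symmetry $g$ never sees $h$. Survival with outputs $00$ has probability $(M_{00}M_{11})^l$, as does survival with outputs $11$. For outputs $01$ and $10$ the probability is $(M_{01}M_{10})^l$ each. Thus $\alpha$ is conditionally uniform, and the conditional error decreases exponentially in $l$. □

We use routines as follows. Run one repeatedly, calling each run a *phase*. Workspaces are reset between phases, but survival flags are not. Agents $h$ and $g$ also have *registers* in their local states. Each takes an action at the last step of a phase. Its register is then updated, possibly at random, from its old value, that action and its own output bit. Routines do not read registers or actions.

After $t$ phases, pay $p^{-t}G_t$ if all agents are alive and zero otherwise, where $G_t$ is a function of the registers. This payment is collected at the next step, with one extra step at the end.

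The *transcript* of a phase consists of its signals and workspaces. The factor $p^{-t}$ cancels the probability of survival. So the value of any policy equals $\mathbb E\sum_tG_t$ in the *conditioned game*, where transcripts are drawn independently from their law given survival. In that game, everything $g$ observes is determined by the transcripts and its own register.

**Theorem 3.** *Suppose $W$ is not a nested synchronization with local signals. Then:*

1. *For infinitely many $T$ there is an instance of horizon $T$ and size polynomial in $T$, with $O(T)$ states per agent, in which every optimal joint policy needs an encoding of size $2^{\Omega(T)}$.*
2. *$\mathrm{PLAN}(W)$ is PSPACE-hard.*

**Proof.** By Theorem 1 and Lemmas 3 and 4, it suffices to construct conditioned games.

(1) Take $\varepsilon=1/10$ and use $m+1$ phases, so that $T=\Theta(m)$. The register of $h$ starts with a uniform index $j\in\{1,\dots,m\}$ and stores $\alpha_j$ when that bit appears. The register of $g$ stays blank until the transition that ends phase $m$, when it receives a uniform index $j'$. In the last phase $g$ answers a bit. The payoff is $m$ if $j=j'$ and the answer is $\alpha_j$, and zero otherwise.

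Let $e\in E_g$ be the memory of $g$ at the start of the last phase, and let $\tau$ be that phase's transcript. The answer is a function $f(e,j',\tau)$. Write $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_m)$. The variables $j$, $j'$, $\tau$ and $(e,\boldsymbol\alpha)$ are independent. The value is therefore
$$\frac1m\sum_{j=1}^m\Pr\big(f(e,j,\tau)=\alpha_j\big).$$

Answering $\beta_{j'}$ achieves at least $9/10$, so every optimal policy does too. The bits $\alpha_j$ are independent and uniform. Fano's inequality and concavity of the binary entropy $H_2$ give
$$\log_2|E_g|\ \ge\ I(\boldsymbol\alpha;e,\tau)\ \ge\ \sum_j I(\alpha_j;e,\tau)\ \ge\ m\big(1-H_2(1/10)\big)\ >\ m/2 .$$

(2) We reduce from the truth of a quantified formula
$$\exists v_1\forall z_1\cdots\exists v_m\forall z_m\ \Phi,$$
where $\Phi$ is a conjunction of $L$ clauses. Use phases $0,\dots,m$. At the end of phase $t-1$, both $h$ and $g$ write a value for $v_t$ in their registers. Each agent takes its output bit in phase $t$ as the value of $z_t$.

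The register of $h$ starts with a uniformly chosen clause and tracks whether $h$'s values satisfy it. There is a penalty of one whenever the two values of $v_t$ differ. There is a final penalty of one if the chosen clause is unsatisfied.

If the formula is true, both agents follow the same winning strategy against their own bits. A penalty requires $\alpha_t\ne\beta_t$ for some $t\ge1$. The expected penalty is at most $m(m+1)\varepsilon$.

If the formula is false, fix any policy and a winning strategy for the universal player. The value that $g$ gives $v_t$ depends only on transcripts before phase $t$. So with probability $2^{-m}$, every $\alpha_t$ is the winning reply to $g$'s values. The resulting assignment falsifies some clause.

The clause held by $h$ is independent of the transcripts, so it is falsified with conditional probability at least $1/L$. In that event, either the agents disagreed on some $v_t$ or the final penalty is paid. The expected penalty is at least $2^{-m}/L$.

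Choose $\varepsilon=2^{-m}/(2Lm(m+1))$. The two cases are then separated. The horizon, the register sizes and the lengths of all numbers are polynomial. □

**Corollary 1.** *A protocol in the sense of Definition 1 is polynomially encodable if and only if it is a nested synchronization with local signals. This property is decidable. If NP ≠ PSPACE, it is also equivalent to $\mathrm{PLAN}(W)\in\mathrm{NP}$.*

**Proof.** The equivalences follow from Theorems 2 and 3. To decide the property, compute a core by enumerating rewritings and solving linear programs, and then check (A) and (B). If neither holds, Lemma 3 and Theorem 2 give polynomial encodings. If either holds, the proof of Theorem 3 rules them out. □

## 4. EXAMPLES OF SYNCHRONIZING PROTOCOLS

### 4.1 Two Agents

Call a step *silent* if no state is delivered to another agent. For two agents, Corollary 1 says that a protocol is polynomially encodable exactly when:

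- a delivery in only one direction is impossible;
- the probability of silence has the form $q_1(x_1)q_2(x_2)$;
- the signals conditioned on silence are Bell-local, on the inputs for which silence is possible.

Signals received during a synchronization are unrestricted. Both agents then know both inputs and can simulate the signals from a seed.

Thus the two examples of [17] are nearly the whole answer for two agents. One may add independent random triggers and locally simulable signals, and nothing else. The table illustrates how narrow this class is. Each agent either stays quiet or requests synchronization, there are no further signals, and $0<\delta<1$.

| Rule | Probability of silence with 0, 1, 2 requests | Planning |
|---|---|---|
| No communication | $1,\ 1,\ 1$ | in NP |
| Any request synchronizes | $1,\ 0,\ 0$ | in NP |
| Each request is lost independently with probability $\delta$ | $1,\ \delta,\ \delta^2$ | in NP |
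| The link is down with probability $\delta$ | $1,\ \delta,\ \delta$ | PSPACE-hard |
| Both agents must request | $1,\ 1,\ 0$ | PSPACE-hard |

### 4.2 Meetings in a Hierarchy

With more agents there are further tractable protocols. Arrange the agents in a fixed hierarchy of groups, including the singletons. At each step, every agent calls a meeting of one group to which it belongs. Calling its singleton means staying quiet. The maximal called groups synchronize.

Set $q_B(x_B)=1$ if some member of $B$ calls $B$ and no member calls a larger group, and set it to zero otherwise. Definition 5 holds, so planning is in NP for arbitrary meeting costs. This is so even though an agent does not learn when meetings are held elsewhere, and the whole team may never synchronize.

By contrast, a protocol has obstruction (A) if two of its possible meeting groups overlap and neither contains the other.

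## 5. EXAMPLES OF HARDER PROTOCOLS

The protocols of Theorem 3 lie between PSPACE and NEXP. Both ends occur.

### 5.1 Asymmetric Synchronization

Suppose each of two agents chooses whether to send its state, and delivery is reliable. This is a form of the asymmetric synchronization that [17] argues informally to have no polynomial encoding.

**Theorem 4.** *This protocol is not polynomially encodable, and its planning problem is PSPACE-complete.*

**Proof.** Seeing is not symmetric, so Theorem 3 gives both lower bounds.

The inputs and delivered states form a public history known to both agents. For a given public history, the probability of a pair of private histories is a product of two factors. Each factor contains one agent's initial and transition probabilities, and the indicator that its policy produces its part of the history.

Fix one agent's policy and sum over its private histories. The other agent then faces a weighted single-agent problem whose state is the public history together with its current local state. By dynamic programming, it has a best response that uses only these data. Replacing the two policies in turn gives an optimal pair of this form.

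Now search the tree of public histories depth first, keeping one vector of unnormalized state weights per agent. At each step:

1. Maximize over pairs of input rules $S_i\to X_i$.
2. Sum over the public outcomes.
3. For each outcome, maximize over pairs of action rules $S_i\to A_i$ the weighted reward plus the recursively computed continuation value.

The depth, the rules and all numbers have polynomial size. □

If NP = PSPACE, this protocol is in NP without being polynomially encodable. Together with Corollary 1, this shows that the boundary proposed in [17] holds for our protocols exactly when NP ≠ PSPACE.

### 5.2 Interaction without Messages

A *non-signalling box* is a protocol in which each agent sees only itself and, for every $i$, the joint law of the other agents' signals does not depend on $x_i$. No message can be sent through it.

**Theorem 5.** *Let $W$ be a non-signalling box for any fixed number of agents. If $W$ is Bell-local, then $\mathrm{PLAN}(W)$ is in NP. Otherwise it is NEXP-complete, and hence unconditionally outside NP.*

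**Proof.** The local case follows from Theorem 2, with singleton blocks. Suppose $W$ is not local. Its core is then non-signalling and not local.

*Step 1: some pair matrix of $\nu$ has a nonsingular $2\times2$ submatrix with at least three positive entries.* Zero weights are allowed here. We prove, by induction on the size of the support, that a non-signalling box without such a submatrix is local.

For such a box, no $2\times2$ submatrix of a pair matrix has exactly three positive entries. So the connected components of the matrix's support are full rectangles, and each has rank one. For positive weights, these components do not depend on the weights.

If every pair of agents has a single component, Lemma 2 shows that the law is a product over the agents. The box is then local.

Otherwise some pair $h,g$ has several components. The index $z$ of the realized component is a function of $y_h$ and also a function of $y_g$. By non-signalling, its law depends only on $x_h$, and also only on $x_g$. It therefore depends on no input.

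Conditioning on $z$ gives another non-signalling box, because the signals of any $n-1$ agents determine $z$. Its support is smaller. Up to scaling, its pair matrices arise from those of the original box by setting some weights, rows or columns to zero. By induction each conditioned box is local. Their mixture is local too, with $z$ included in the seed. This proves Step 1.

*Step 2: a routine that produces ordered bits.* Name the rows and columns of the submatrix so that $M_{00},M_{01},M_{11}>0$ and
$$\theta=\frac{M_{01}M_{10}}{M_{00}M_{11}}<1 .$$

Use $l$ steps. Agents other than $h,g$ survive according to their weights. Each of $h,g$ dies unless its signals are all $0$ or all $1$, and it outputs that symbol. In addition, they survive each step with probabilities proportional to
$$w_h(0)=1,\quad w_h(1)=\frac{M_{01}}{M_{11}},\qquad w_g(0)=\frac1{M_{00}},\quad w_g(1)=\frac1{M_{01}} .$$
Given survival, the outputs $00,01,11,10$ have probabilities in the ratio $1:1:1:\theta^l$.

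Run $4m$ phases, giving a string $u$ to $h$ and a string $v$ to $g$. In the conditioned game:

- each agent's observations are determined by its own string;
- each pair with $u\le v$ coordinatewise has probability at least $4^{-4m}$;
- all other pairs together have probability at most $4m\theta^l$.

*Step 3: tiling.* The following problem is NEXP-complete [11, 4]. We are given $m$ in unary, a set of tiles, horizontal and vertical compatibility relations, and a corner tile. We must decide whether the $2^m\times2^m$ grid has a compatible tiling with the corner tile at the origin.

Read the strings in pairs of bits, interpreting $10$, $01$ and $11$ as the symbols $0$, $1$ and $*$. The first $m$ symbols give one coordinate in binary, and the last $m$ give the other. A string containing the pair $00$ is invalid. Otherwise, $u$ is valid if it has no stars, in which case it names a cell. The string $v$ is valid if its stars form a nonempty suffix of one coordinate and the other coordinate has none.

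A valid $v$ with $d+1$ stars names two adjacent cells. The first replaces the stars by $01^d$, and the second replaces them by $10^d$. Every adjacent pair has such a name, and the strings of both its cells are $\le v$.

The register of $h$ records validity and the numbers of trailing ones and trailing zeros in each coordinate. The register of $g$ records validity, the starred coordinate and $d$. Both registers are updated deterministically and have polynomially many values. At the end, $h$ answers a tile and $g$ answers an ordered pair of tiles.

When both strings are valid, impose a penalty of one if any of the following holds.

- The pair answered by $g$ is incompatible in the starred direction.
- The starred coordinate of $u$ has exactly $d$ trailing ones, and $h$'s tile differs from $g$'s first tile.
- That coordinate has exactly $d$ trailing zeros, and $h$'s tile differs from $g$'s second tile.
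- The string $u$ names the origin, and $h$'s tile is not the corner tile.

For valid $u\le v$, the two trailing-digit conditions say precisely that $u$ is the first or the second cell of $v$. If a tiling exists, answering from it therefore incurs expected penalty at most $4m\theta^l$.

Conversely, if a policy avoids the penalty on every pair $u\le v$, then the answers of $h$ form a tiling. So when no tiling exists, the expected penalty is at least $4^{-4m}$. Some $l=O(m)$ separates the two bounds, and Theorem 1 completes the reduction. The nondeterministic time hierarchy theorem gives NP ≠ NEXP. □

For example, let two agents supply input bits and receive individually uniform output bits. Suppose the parity of the outputs equals $x_1x_2$ with a fixed rational probability $\gamma\ge1/2$. This box is local exactly when $\gamma\le3/4$, and entangled qubits realize it for $\gamma\le(2+\sqrt2)/4$ [5]. Planning is thus in NP at $\gamma=3/4$ and NEXP-complete at every larger $\gamma$, including the physically realizable value $4/5$.

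## 6. CONCLUSIONS

We have determined which memoryless protocols between a fixed number of transition-independent agents are polynomially encodable. They synchronize nested groups by a product rule, and any further signals can be simulated from shared randomness. There is no intermediate behavior: encodings are either always polynomial or sometimes exponential, and planning is correspondingly in NP or PSPACE-hard.

All the hard protocols share one cause. They allow two agents to build a common random history while one of them keeps part of its state hidden. A single one-way delivery, two overlapping meeting groups, or any violation of a Bell inequality is enough.

The results concern exact optimality. The reductions use rare events and rewards that depend on the protocol inputs, so approximation and restricted communication costs may have different boundaries. Protocols with internal memory, delays or forwarding of entire histories are outside our model. Within the model, it remains to determine the exact complexity of each protocol on the hard side.
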